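# Small Eigenvalues on Probability Spaces

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A kernel and a probability measure are enough to define a Laplacian. Smale and Zhou [11] took this as the basis for geometry on spaces, such as function spaces, where calculus is not available. They approximate their tame Laplacian by the graph Laplacian of $m$ random points, with an error bound of order $1/(p_0\sqrt m)$. Here $p_0$ is a lower bound for the degree function. Nothing else is assumed about the measure.

The eigenvalues which carry the geometry are the small ones. They detect clusters, and their reciprocals are the relaxation times of the heat equation. To resolve an eigenvalue of size $\tau$, the estimate of [11] asks for about $(p_0\tau)^{-2}$ points. We ask how many points are really needed under the same hypothesis.

The answer depends on the kernel. In the full generality of [11], where the kernel may take negative values, no algorithm improves on $(p_0\tau)^{-2}$. For the worst nonnegative kernel the answer is $(p_0\tau)^{-1}$. For the Gaussian kernel on an infinite dimensional Hilbert space it is
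$$p_0\exp\Big\{2\sqrt{\log(1/p_0)\,\log(1/(p_0\tau))}\Big\},$$
which grows more slowly than any power of $1/\tau$. For the exponential kernel it is $1/p_0$, however small $\tau$ may be. The last three quantities are to be multiplied by $\log(1/p_0)$.

The main result is Theorem 1, which gives one formula for all log-concave radial Mercer kernels on such a space. The lower bound holds for every algorithm, and the upper bound is attained by the graph Laplacian. All parameters are taken below a small absolute constant. The two bounds then agree up to an absolute factor when $\tau\ge\exp(-1/\sqrt{p_0})$, and the Gaussian formula is meant in this range. For smaller $\tau$ they agree up to a power $1-\sqrt{p_0}$. We also treat eigenfunctions.

## 2 Kernels and the Tame Laplacian

Let $(X,d)$ be a complete separable metric space and $K$ a Mercer kernel on $X$ (continuous, symmetric and positive semidefinite), normalized by $K(x,x)\le1$. Let $\mathcal H_K$ be its reproducing kernel Hilbert space and $K_x=K(x,\cdot)$.

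The degree function of a Borel probability measure $\rho$ is $p=\int K_x\,d\rho(x)$. For $0<p_0\le1/2$, let $\mathcal P(p_0)$ be the set of all $\rho$ with $p\ge p_0$ on the support of $\rho$. We put $N=1/p_0$. The letters $c,C$ denote positive absolute constants which may change from line to line.

Fix $\rho\in\mathcal P(p_0)$ and write $\|f\|_\rho^2=\int f^2p\,d\rho$. Define $S:\mathcal H_K\to L^2(p\,d\rho)$ by $Su=u/p$. Then $S^*f=\int f(x)K_x\,d\rho(x)$, and the operators $T=S^*S$ and $P=SS^*$ are
$$T=\int\frac{K_x\otimes K_x}{p(x)}\,d\rho(x),\qquad Pf(x)=\frac1{p(x)}\int K(x,y)f(y)\,d\rho(y).$$
List their positive eigenvalues in decreasing order with multiplicity, followed by zeros if necessary, as $\lambda_1\ge\lambda_2\ge\cdots$. We have $\sum\lambda_k=\operatorname{tr}T\le N$. For $\lambda_k>0$ let $u_k$ be corresponding orthonormal eigenvectors of $T$. Then $f_k=Su_k/\sqrt{\lambda_k}$ are orthonormal eigenfunctions of $P$.

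Multiplication by $\sqrt p$ carries $\Delta=I-P$ to the tame Laplacian of [11]. Put $\mu_k=1-\lambda_k$ and
$$\mathcal E(f)=\langle\Delta f,f\rangle_\rho=\frac12\iint K(x,y)\big(f(x)-f(y)\big)^2d\rho(x)\,d\rho(y).$$
If $K\ge0$, then $\mu_1=0$ and $\|S\|=1$.

Let $\mathbf x=(x_i)_{i=1}^m$ be drawn independently from $\rho$. A hat denotes the same construction for the sample. Thus $\hat p=\frac1m\sum K_{x_i}$, and we abbreviate $p_i=p(x_i)$, $\hat p_i=\hat p(x_i)$. For $g\in\mathbb R^m$,
$$\|g\|_{\mathbf x}^2=\frac1m\sum_i\hat p_ig_i^2,\qquad \hat S^*g=\frac1m\sum_ig_iK_{x_i},\qquad\hat{\mathcal E}(g)=\frac1{2m^2}\sum_{i,j}K(x_i,x_j)(g_i-g_j)^2 .$$
The numbers $\hat\mu_1,\dots,\hat\mu_m$ are the eigenvalues of the normalized graph Laplacian, and $\hat\mu_k=1$ for $k>m$. These numbers and the functions $\hat u_k$ are computed from $K$ and $\mathbf x$ alone.

## 3 Sample Size for Relative Accuracy

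**Definition 1.** *A sequence $(t_k)$ is $(\varepsilon,\tau)$-accurate for $\rho$ if*
$$|t_k-\mu_k|\le\varepsilon(|\mu_k|+\tau)\qquad\text{for all }k.$$
*Let $m_K=m_K(p_0,\tau,\varepsilon,\delta)$ be the least $m$ for which some estimator is $(\varepsilon,\tau)$-accurate with confidence $1-\delta$ for every $\rho\in\mathcal P(p_0)$. An estimator is any measurable function of the sample. It may depend on $K$ and on the four parameters.*

So every eigenvalue above $\tau$ is to be found with relative error at most $2\varepsilon$.

**Definition 2.** *The kernel is log-concave radial if $K(x,y)=\phi(d(x,y))$, where $\phi=e^{-h}$ and $h:[0,\infty)\to[0,\infty)$ is convex and strictly increasing with $h(0)=0$. For such a kernel and $0<\tau\le1$, define $a\le R$ and $\Lambda$ by*
$$\phi(a)=p_0,\qquad\phi(R)=p_0\tau,\qquad\Lambda=\frac{\phi(R-a)}{\phi(R)}.\tag{3.1}$$

Convexity of $h$ and $\phi\le1$ give $N\le\Lambda\le N/\tau$.

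**Theorem 1.** *Let $K$ be a log-concave radial Mercer kernel on an infinite dimensional separable Hilbert space. For all $p_0,\tau,\varepsilon,\delta\in(0,c]$,*
$$c\,\frac{\Lambda^{1-\sqrt{p_0}}}{\varepsilon^2}\log\frac1{p_0\delta}\ \le\ m_K\ \le\ C\,\frac{\Lambda}{\varepsilon^2}\log\frac1{p_0\delta}.\tag{3.2}$$
*If $\tau\ge\exp(-1/\sqrt{p_0})$, then $\Lambda^{\sqrt{p_0}}\le e^2$, so the two sides differ by an absolute factor.*

**Example 1.** For the Gaussian $\phi(t)=e^{-t^2/(2\sigma^2)}$, $\Lambda$ is the quantity displayed in the introduction. With $\tau=p_0^\gamma$ it equals
$$\Lambda=p_0^{-(2\sqrt{1+\gamma}-1)}.$$
The estimate of [11] requires $p_0^{-2(1+\gamma)}$ points. For $\gamma=3$ the exponents are $3$ and $8$.

**Example 2.** The exponential profile $\phi(t)=e^{-t/\sigma}$ gives a Mercer kernel on Hilbert space [10]. Here $\Lambda=1/p_0$, and the two sides of (3.2) match for every $\tau\in(0,c]$.

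In general $\log\Lambda=h(R)-h(R-a)$. So in Theorem 1, $m_K$ stays bounded as $\tau\to0$ exactly when $h$ has bounded slope.

The upper bound in (3.2) follows from the next theorem, which holds on any $X$. For $k\ge2$ put $r_k=\min\{\mu_k-\mu_{k-1},\mu_{k+1}-\mu_k\}$.

**Theorem 2.** *Let $K\ge0$, $\rho\in\mathcal P(p_0)$, $0<\tau\le1$ and $0<\delta\le1/2$. Define $\Lambda$ by (3.1) if $K$ is log-concave radial, and by $\Lambda=1/(p_0\tau)$ otherwise. Assume*
$$\eta:=\sqrt{\frac\Lambda m\log\frac1{p_0\delta}}\le c.$$
*With confidence $1-\delta$,*
$$|\hat\mu_k-\mu_k|\le C\eta(\mu_k+\tau)\qquad\text{for all }k,\tag{3.3}$$
*and, for all $k\ge2$ with $r_k>C\eta(\mu_k+\tau)$ and a suitable sign of $\hat u_k$,*
$$\|\hat u_k-u_k\|_K\le C\eta\,\frac{\mu_k+\tau}{r_k}.\tag{3.4}$$

After division by $\sqrt p$, the norm in (3.4) is the one used in [11, Theorem 2]. The absolute gap there is replaced here by the relative gap. The sample size at which (3.4) becomes informative is also optimal.

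**Theorem 3.** *In the setting of Theorem 1, let $\varepsilon\ge\sqrt{p_0}$. Consider the measures $\rho\in\mathcal P(p_0)$ with $\mu_2\le4\tau$ and $r_2\ge\varepsilon\tau$. The least sample size at which some estimator finds $\pm u_2$ within $1/2$ in $\mathcal H_K$, with confidence $1-\delta$ for all these measures, satisfies both bounds in (3.2).*

Without a condition on the shape of the kernel, the answer is as follows.

**Theorem 4.** *Let $p_0,\tau,\varepsilon,\delta\in(0,c]$. Up to absolute factors,*
$$\sup_{K\ge0}m_K\asymp\frac{\log(1/(p_0\delta))}{p_0\tau\varepsilon^2},\qquad\sup_Km_K\asymp\frac{\log(1/\delta)}{(p_0\tau\varepsilon)^2}.$$
*The suprema are over Mercer kernels with $K(x,x)\le1$ on all spaces $X$. The second lower bound holds already for a linear kernel on three points of $\mathbb R^2$.*

The estimates in [9, 11, 16] are for absolute errors. Relative bounds for kernel matrices, such as those of [13], are relative to $\lambda_k$ rather than to $1-\lambda_k$. Relative accuracy for the small $\mu_k$ is known on manifolds [2, 3, 6, 17], and [6] also proves a minimax lower bound for eigenpairs of weighted Laplace–Beltrami operators.

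The closest work is that of Divol [5]. For compactly supported kernels, a related normalization, and well separated eigenvalues, he obtains relative error of order $(mv)^{-1/2}$. Here the least mass $v$ of a ball plays the role of $p_0$. His measures satisfy coarse doubling and Poincaré inequalities, whose constants enter the bound.

Theorem 2 does not improve these results where their geometric hypotheses hold. It shows that for the exponential kernel such a rate holds, up to a logarithm, with no geometric hypothesis and no separation of eigenvalues. Theorem 1 shows that for the Gaussian it does not, and determines the loss.

## 4 A Local Poincaré Inequality

The shape of the kernel enters the upper bound only through the following inequality. It limits the energy which one point can carry, and plays the role that effective resistance plays in edge sampling [12].

In Sections 4–6 we keep the hypotheses of Theorem 2, and all points lie in the support of $\rho$. For a finite measure $\nu$ on this support put
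$$Q_\nu(f)=\iint\big(K(y,z)+p_0\tau\big)\big(f(y)-f(z)\big)^2d\nu(y)\,d\nu(z).$$

**Proposition 1.** *For every finite measure $\nu\ge\rho$, every $x$, and every bounded Borel function $f$,*
$$\min_{b\in\mathbb R}\int K(x,y)\big(f(y)-b\big)^2d\nu(y)\le\Lambda\,Q_\nu(f).\tag{4.1}$$

*Proof.* Since $\nu$ has mass at least one,
$$p_0\tau\min_b\int(f-b)^2d\nu\le\tfrac12Q_\nu(f).\tag{4.2}$$
As $K\le1$, this proves (4.1) when $\Lambda=1/(p_0\tau)$.

Now let $K$ be log-concave radial, and put $\omega(t)=\phi(R-a)/\phi((R-t)_+)$. We claim that
$$\omega(t)\phi(s)\le\Lambda\,\phi(\min\{s+t,R\})\qquad(s,t\ge0).$$
If $s+t\ge R$, this follows from $s\ge(R-t)_+$. If $s+t<R$, it is the convexity inequality $h(s+t)-h(s)\le h(R)-h(R-t)$. Writing $\omega_z=\omega(d(x,z))$ and using the triangle inequality, we get
$$\omega_zK(x,y)\le\Lambda\big(K(y,z)+p_0\tau\big).\tag{4.3}$$

First suppose $R\ge2a$. The right derivatives $\alpha=h'(a)$ and $\beta=h'(R-a)$ satisfy $\beta\ge\alpha>0$. The supporting lines of $h$ at $R-a$ and at $a$ give
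$$\log\omega(t)\ge\beta(a-t)\ge\frac\beta\alpha\big(h(a)-h(t)\big).$$
Hence $\omega_z\ge(K(x,z)/p_0)^{\beta/\alpha}$. By Jensen's inequality and $p(x)\ge p_0$, we have $\int\omega_z\,d\nu\ge\int\omega_z\,d\rho\ge1$. Let $b$ be the average of $f$ with respect to $\omega_z\,d\nu(z)$. Then
$$(f(y)-b)^2\le\int(f(y)-f(z))^2\omega_z\,d\nu(z),$$
and (4.3) gives (4.1).

Next suppose $R<2a$. With $q=\int K(x,y)\,d\nu(y)\ge p_0$, the left side of (4.1) equals
$$\frac1{2q}\iint K(x,y)K(x,z)\big(f(y)-f(z)\big)^2d\nu(y)\,d\nu(z).$$
Let $F=\{y:d(x,y)>R-a\}$. For $t\le R-a$ we have $t\le R-a\le a\le R-t$, so $h(t)+h(R-t)\ge h(R-a)+h(a)$. This says that $K(x,z)/p_0\le\omega_z$ for $z\notin F$. By (4.3) and symmetry, the pairs outside $F\times F$ contribute at most $\frac\Lambda2Q_\nu(f)$.

The pairs in $F\times F$ contribute at most $\min_b\int_FK(x,y)(f(y)-b)^2d\nu(y)$. On $F$ we have $K(x,y)\le\phi(R-a)=\Lambda p_0\tau$. So (4.2) bounds this part by $\frac\Lambda2Q_\nu(f)$ as well. □

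Let $V$ be the span of the $f_k$ with $\mu_k\le1/2$, with the Hilbert norm
$$\|f\|_*^2=\mathcal E(f)+\tau\|f\|_\rho^2.$$
Then $\dim V\le2N$ and $\Delta V\subset V$. Each $f\in V$ can be written as $f=Su$, and
$$\|u\|_K^2\le2\|f\|_\rho^2,\qquad p(x)f(x)^2\le2N\|f\|_\rho^2,\qquad\|\Delta f\|_\rho^2\le\tfrac12\|f\|_*^2.\tag{4.4}$$
We identify quadratic forms on $(V,\|\cdot\|_*)$ with self-adjoint operators. Define
$$H_{x,y}(f)=K(x,y)\big(f(x)-f(y)\big)^2,\qquad\Gamma_x=\int H_{x,y}\,d\rho(y).$$
Note that $\int\Gamma_x\,d\rho=2\mathcal E\le2I$, and that this operator has trace at most $4N$.

**Lemma 1.** *For all $x,y$ we have $\|\Gamma_x\|\le3\Lambda$ and $\|H_{x,y}\|\le132\Lambda^2$.*

*Proof.* Let $\|f\|_*\le1$, so that $Q_\rho(f)\le2$. For $\nu=\rho$ the minimum in (4.1) is attained at $b=Pf(x)$. By (4.1) and (4.4),
$$\Gamma_x(f)=\int K(x,y)\big(f(y)-Pf(x)\big)^2d\rho(y)+p(x)\big(\Delta f(x)\big)^2\le2\Lambda+N\le3\Lambda.\tag{4.5}$$

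Now let $\nu$ be $\rho$ plus an atom of mass $1/\Lambda$ at $x$. By (4.4), $p_0\tau\int(f(x)-f)^2d\rho\le4N+2$. Hence $Q_\nu(f)\le2+\frac2\Lambda(3\Lambda+4N+2)\le20$. Proposition 1 at the point $y$ gives a number $b$ with
$$\int K(y,z)\big(f(z)-b\big)^2d\rho(z)+\frac1\Lambda K(x,y)\big(f(x)-b\big)^2\le20\Lambda.$$
It follows that $p_0(f(y)-b)^2\le2\Gamma_y(f)+40\Lambda\le46\Lambda$. Therefore $H_{x,y}(f)\le40\Lambda^2+92N\Lambda\le132\Lambda^2$. □

## 5 Approximation of Quadratic Forms

We use a form of Minsker's inequality [7]. We need it also for $D<1$, so we include the short proof.

**Lemma 2.** *Let $M$ be a random Hilbert–Schmidt operator between separable Hilbert spaces. Assume that $\|M\|$, $\|\mathbb EM^*M\|$ and $\|\mathbb EMM^*\|$ are at most $U$, and that $\mathbb E\|M\|_{HS}^2\le UD$. Let $\bar M$ be the mean of $m$ independent copies. If $z=\frac m{4U}\min\{t,t^2\}\ge1$, then*
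$$\operatorname{Prob}\{\|\bar M-\mathbb EM\|>t\}\le8De^{-z}.$$

*Proof.* Compressing by finite rank projections and passing to the limit, we may assume finite dimensions. Let $Y_j$ be independent copies of the self-adjoint dilation of $(M-\mathbb EM)/(2U)$. Put $Z=\sum Y_j$, $\Sigma=m\mathbb EY_1^2$ and $v=m/(4U)$. Then $\|Y_j\|\le1$, $\|\Sigma\|\le v$ and $\operatorname{tr}\Sigma\le2Dv$.

By [14, Lemma 3.4], $\mathbb E\operatorname{tr}e^{\theta Z}\le\operatorname{tr}\exp(\sum_j\log\mathbb Ee^{\theta Y_j})$. For $|\theta|\le1$ this is at most $\operatorname{tr}e^{\theta^2\Sigma}$, because $\mathbb Ee^{\theta Y_j}\le I+\theta^2\mathbb EY_j^2$. Hence
$$\mathbb E\operatorname{tr}(\cosh\theta Z-I)\le\operatorname{tr}(e^{\theta^2\Sigma}-I)\le2De^{\theta^2v}.$$
Take $\theta=\min\{t,1\}$, so that $\theta^2v\le z$. On the event in question $\theta\|Z\|\ge2z$, and $\cosh2z-1\ge e^{2z}/4$. Markov's inequality finishes the proof. □

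Write $L=\log(N/\delta)$, so that $m/\Lambda=L/\eta^2$ and $N/m\le\eta^2$. Call $M$ *admissible* if it satisfies the hypotheses of Lemma 2 with $U=C\Lambda$ and $D=CN$. Then $\|\bar M-\mathbb EM\|\le C\eta$ with confidence $1-\delta$. A positive $M$ is admissible if $\|M\|\le C\Lambda$, $\|\mathbb EM\|\le C$ and $\operatorname{tr}\mathbb EM\le CN$.

Define
$$T_1=\frac1m\sum_i\frac{K_{x_i}\otimes K_{x_i}}{p_i},\qquad T_2=\frac1m\sum_i\frac{\hat p_i}{p_i^2}\,K_{x_i}\otimes K_{x_i}.$$
A function inside $\hat{\mathcal E}$, $\hat S^*$ or $\langle\cdot,\cdot\rangle_{\mathbf x}$ stands for its vector of sample values.

**Proposition 2.** *With confidence $1-C\delta$, for all $f\in V$ and $g\in\mathbb R^m$,*
$$\max_i|\hat p_i/p_i-1|\le\sqrt\eta,\tag{5.1}$$
$$\|T_1-T\|+\|T_2-T\|\le C\eta,\tag{5.2}$$
$$|\hat{\mathcal E}(f)-\mathcal E(f)|\le C\eta\|f\|_*^2,\tag{5.3}$$
$$|\hat{\mathcal E}(f,g)-\langle\Delta f,g\rangle_{\mathbf x}|\le C\eta\|f\|_*\|g\|_{\mathbf x}.\tag{5.4}$$

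*Proof.* First, we treat the single sums. Given $x_i$, the variables $K(x_i,x_j)/p_i$ with $j\ne i$ lie in $[0,N]$ and have mean one. Apply Lemma 2 with $U=N$, $D=1$ and $t=\sqrt\eta/2$. The term $j=i$ adds an error of at most $N/m\le\sqrt\eta/2$. So (5.1) fails with probability at most $8me^{-cm\eta/N}$. Since
$$m\eta/N\ge\sqrt{mL/N}\ge\tfrac12\big(\sqrt{m/N}+L/\eta\big),$$
this probability is at most $CNe^{-cL/\eta}\le\delta$.

The operators $K_x\otimes K_x/p(x)$ and $\Gamma_x$ are admissible. Put $\bar\Gamma=\frac1m\sum\Gamma_{x_i}$. There is thus an event $\Omega$, of probability at least $1-2\delta$, on which
$$\|T_1-T\|\le C\eta,\qquad\|\bar\Gamma-2\mathcal E\|\le C\eta.$$
On $\Omega$ we have $T_1\le2I$ and $\bar\Gamma\le3I$. Writing $\Delta f=Su$ and using (4.4), we also have
$$\frac1m\sum_i\big(\Delta f(x_i)\big)^2\le N\langle T_1u,u\rangle_K\le2N\|f\|_*^2.\tag{5.5}$$

Second, we write the remaining errors as double sums. Let $e_i$ be the standard basis of Euclidean $\mathbb R^m$, whose norm we denote by $|\cdot|$. Define operators on $\mathcal H_K$, on $V$, and from $V$ to $\mathbb R^m$, by
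$$G_{1,i}(x,y)=\frac{K(x,y)}{m\,p(x)^2}K_x\otimes K_x,\qquad G_{2,i}(x,y)=\frac{H_{x,y}}m,\qquad G_{3,i}(x,y)f=\frac{K(x,y)\big(Pf(x)-f(y)\big)}{\sqrt{m\,p(x)}}\,e_i.$$
For $l=1,2,3$ and $\mathbf z\in X^m$ put
$$M_l(y)=\sum_iG_{l,i}(x_i,y),\qquad\Phi_l(\mathbf z)=\frac1m\sum_jM_l(z_j)-\int M_l\,d\rho.$$
The three integrals are $T_1$, $\bar\Gamma$ and $0$. Hence $\Phi_1(\mathbf x)=T_2-T_1$ and $\Phi_2(\mathbf x)=2\hat{\mathcal E}-\bar\Gamma$. With $\gamma_i=g_i\sqrt{p_i/m}$,
$$\langle\Phi_3(\mathbf x)f,\gamma\rangle=\hat{\mathcal E}(f,g)-\langle\Delta f,g\rangle_{\mathbf x},$$
and $|\gamma|\le2\|g\|_{\mathbf x}$ by (5.1). So it suffices to prove $\|\Phi_l(\mathbf x)\|\le C\eta$ with confidence $1-C\delta$.

Third, we prove this bound for $\Phi_l(\mathbf x')$, where $\mathbf x'$ is an independent sample. Fix $\mathbf x\in\Omega$ and draw $y$ from $\rho$. Since $0\le M_1(y)\le NT_1$ and $\operatorname{tr}T_1\le N$, the operator $M_1$ is admissible. So is $M_2\mathbf 1_Y$, where
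$$Y=\{y:\|M_2(y)\|\le6\Lambda\}.$$
For $M_3$ consider the form $\Theta_y(f)=\frac1m\sum_iK(x_i,y)(Pf(x_i)-f(y))^2$. By (5.5), $\|\Theta_y\|\le2\|M_2(y)\|+4N$. By the identity in (4.5), $\int\Theta_y\,d\rho\le\bar\Gamma\le3I$. Moreover
$$|M_3(y)f|^2\le N\Theta_y(f),\qquad\langle M_3(y)f,\gamma\rangle^2\le\Theta_y(f)\sum_i\frac{K(x_i,y)}{p_i}\gamma_i^2$$
for every $\gamma\in\mathbb R^m$. Thus $M=M_3\mathbf 1_Y$ satisfies $\|M\|\le4\Lambda$, $\mathbb EM^*M\le3NI$ and $\mathbb EMM^*\le16\Lambda I$. As $\dim V\le2N$, it is admissible. Outside $Y$ the same bounds give $\|M_3(y)\|\le\|M_2(y)\|$.

To control the complement of $Y$, fix $y$ and let $\mathbf x$ be random. By Lemma 1, Lemma 2 applies to $H_{x,y}/(3\Lambda)$ with $U=44\Lambda$ and $D=\operatorname{tr}\Gamma_y/(3\Lambda)$. For $t\ge1$ it gives
$$\operatorname{Prob}\{\|M_2(y)\|>3\Lambda(1+t)\}\le\frac{8\operatorname{tr}\Gamma_y}{3\Lambda}\,e^{-mt/(176\Lambda)}.$$
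Integrating in $t$ and then in $y$, we find
$$\mathbb E\int_{y\notin Y}\|M_2(y)\|\,d\rho(y)\le CNe^{-cL/\eta^2}\le\eta\delta.$$
By Markov's inequality, with confidence $1-2\delta$,
$$\frac1m\sum_{j:\,x_j'\notin Y}\|M_2(x_j')\|+\int_{y\notin Y}\|M_2(y)\|\,d\rho(y)\le\eta.$$
Together with admissibility, this gives $\|\Phi_l(\mathbf x')\|\le C\eta$ for $l=1,2,3$, with confidence $1-C\delta$ over both samples.

Finally, we return to one sample. The decoupling theorem [4, Theorem 1] states that for measurable functions $F_{ij}$ with values in a Banach space,
$$\operatorname{Prob}\Big\{\Big\|\sum_{i\ne j}F_{ij}(x_i,x_j)\Big\|\ge t\Big\}\le C\operatorname{Prob}\Big\{C\Big\|\sum_{i\ne j}F_{ij}(x_i,x_j')\Big\|\ge t\Big\}.$$
Take $F_{ij}(x,y)=\frac1m\big(G_{l,i}(x,y)-\int G_{l,i}(x,\cdot)\,d\rho\big)$. Then $\Phi_l(\mathbf z)=\sum_{i,j}F_{ij}(x_i,z_j)$, and the terms with $i=j$ add up to
$$Z_l(\mathbf z)-\frac1m\int M_l\,d\rho,\qquad\text{where } Z_l(\mathbf z)=\frac1m\sum_iG_{l,i}(x_i,z_i).$$
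It remains to bound these diagonal sums by $C\eta$ for $\mathbf z=\mathbf x$ and $\mathbf z=\mathbf x'$.

On $\Omega$ the integral term has norm at most $3/m$, and $0\le Z_1\le\frac NmT_1$. Clearly $Z_2(\mathbf x)=0$. Apply Lemma 2 to the independent operators $H_{x_i,x_i'}$ with $U=264\Lambda^2$, $D=2N$ and $t=m\eta$. Here $z=L^2/(1056\eta^3)$, so $\|Z_2(\mathbf x')\|\le\eta+2/m$ with confidence $1-\delta$. Lastly, (5.5) gives
$$\|Z_3(\mathbf z)\|^2\le\frac{2N}m\Big(\|Z_2(\mathbf z)\|+\frac{2N}m\Big)\le\eta^2.$$
This completes the proof. □

## 6 Approximation of Eigenvalues and Eigenfunctions

The next lemma is a standard type of relative perturbation bound; compare [1].

**Lemma 3.** *Let $A,B,A',B'$ be positive definite quadratic forms on a finite dimensional space, with $|A'-A|\le\vartheta A$, $|B'-B|\le\vartheta B$ and $\vartheta\le1/3$. Let $\alpha_k$ be the increasing eigenvalues of $A$ relative to $B$, with $B$-orthonormal eigenvectors $v_k$. Define $\alpha_k',v_k'$ likewise. Then $|\alpha_k'-\alpha_k|\le3\vartheta\alpha_k$. If $0<r\le\alpha_k$ and $|\alpha_j-\alpha_k|\ge r$ for all $j\ne k$, then for a suitable sign*
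$$B(v_k'-v_k)^{1/2}\le C\vartheta\alpha_k/r.$$

*Proof.* The first claim follows from the min–max principle. The second is trivial unless $3\vartheta\alpha_k\le r/2$, which we assume. Write $v_k'=\sum t_jv_j$. Then
$$(\alpha_j-\alpha_k')t_j=(A-A')(v_k',v_j)+\alpha_k'(B'-B)(v_k',v_j)=:\sqrt{\alpha_j\alpha_k}\,\xi_j+\alpha_k\zeta_j.$$
The vectors $v_j/\sqrt{\alpha_j}$ are $A$-orthonormal, $A(v_k')\le C\alpha_k$ and $B(v_k')\le C$. Hence $\sum\xi_j^2+\sum\zeta_j^2\le C\vartheta^2$. For $j\ne k$,
$$|\alpha_j-\alpha_k'|\ge\tfrac12|\alpha_j-\alpha_k|,\qquad\sqrt{\alpha_j\alpha_k}+\alpha_k\le\frac{3\alpha_k}r|\alpha_j-\alpha_k|.$$
So $\sum_{j\ne k}t_j^2\le(C\vartheta\alpha_k/r)^2$. Since $|\sum_jt_j^2-1|\le C\vartheta$, the claim follows. □

*Proof of Theorem 2.* We work on the event of Proposition 2. Replacing $\delta$ by $\delta/C$ changes only the constants.

First, the identity
$$\hat T-2T_1+T_2=\frac1m\sum_i\frac{(\hat p_i-p_i)^2}{p_i^2\hat p_i}K_{x_i}\otimes K_{x_i}$$
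and (5.1), (5.2) give $\|\hat T-T\|\le C\eta$. By [11, Proposition 2], $|\hat\lambda_k-\lambda_k|\le\|\hat T-T\|$, and $\|\hat u_k-u_k\|_K\le4\|\hat T-T\|/r_k$ whenever $\|\hat T-T\|\le r_k/2$. This proves (3.3) and (3.4) for $\mu_k\ge1/6$.

Second, we split $\mathbb R^m$. For $f=Su\in V$ we have $\|f\|_{\mathbf x}^2=\langle T_2u,u\rangle_K$ and $\|f\|_\rho^2=\langle Tu,u\rangle_K$. Hence
$$\big|\|f\|_{\mathbf x}^2-\|f\|_\rho^2\big|\le C\eta\|f\|_\rho^2.\tag{6.1}$$
So restriction to the sample embeds $V$ in $\mathbb R^m$. Let $W$ be its orthogonal complement for $\langle\cdot,\cdot\rangle_{\mathbf x}$, and let $g\in W$.

Write a unit vector of $\mathcal H_K$ as $u'+u''$, with $u'$ in the span of the $u_k$ having $\mu_k\le1/2$ and $u''$ orthogonal to this span. With $f=Su'\in V$, orthogonality, (5.1) and (6.1) give
$$|\langle\hat S^*g,u'\rangle_K|=\Big|\frac1m\sum_i(p_i-\hat p_i)g_if(x_i)\Big|\le C\sqrt\eta\,\|g\|_{\mathbf x}.$$
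Also $\langle\hat S^*g,u''\rangle_K^2\le\|g\|_{\mathbf x}^2\langle\hat Tu'',u''\rangle_K\le(\frac12+C\eta)\|g\|_{\mathbf x}^2$. Therefore
$$\hat{\mathcal E}(g)=\|g\|_{\mathbf x}^2-\|\hat S^*g\|_K^2\ge\tfrac13\|g\|_{\mathbf x}^2\qquad(g\in W).\tag{6.2}$$

Third, we apply Lemma 3 on $V\oplus W$. Take $B'=\|\cdot\|_{\mathbf x}^2$ and $A'=\hat{\mathcal E}+\tau B'$, and for $f\in V$, $g\in W$ put
$$A(f+g)=\|f\|_*^2+A'(g),\qquad B(f+g)=\|f\|_\rho^2+B'(g).$$
Since $\Delta f\in V$, (5.4) and (6.2) give $|\hat{\mathcal E}(f,g)|\le C\eta A(f+g)$. Together with (5.3) and (6.1), this verifies the hypotheses with $\vartheta=C\eta$.

The eigenvalues of $(A',B')$ are $\hat\mu_k+\tau$. Those of $(A,B)$ are the numbers $\mu_k+\tau$ with $\mu_k\le1/2$, and others which are at least $\frac13+\tau$. Let $\mu_k<1/6$. Then the $k$th eigenpair of $(A,B)$ is $(\mu_k+\tau,f_k)$. For $k\ge2$ its gap is at least $r_k$, because $r_k\le\mu_k<1/6$. Lemma 3 gives (3.3) and
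$$\|\hat f_k-f_k\|_{\mathbf x}\le C\eta(\mu_k+\tau)/r_k.$$

Finally, apply the contraction $\hat S^*$. We have $\hat S^*\hat f_k=\hat\lambda_k^{1/2}\hat u_k$, while $\hat S^*f_k=\lambda_k^{-1/2}T_1u_k$ is within $C\eta$ of $\lambda_k^{1/2}u_k$. As $\lambda_k>5/6$, normalizing gives (3.4). □

Theorem 2 contains the upper bounds of Theorems 1 and 3 and the first upper bound of Theorem 4.

## 7 Stars and Lower Bounds

Our examples consist of a heavy center and many light clusters far away from it. Each cluster has a rare bridge point, which carries a fixed share of its connection to the center. An algorithm must find out how heavy the bridges are.

From now on $p_0,\tau,\varepsilon,\delta$ are below a small absolute constant. Put
$$n=\Big\lfloor\frac1{24\sqrt{p_0}}\Big\rfloor,\qquad J=8n,\qquad\bar p=\frac{p_0}{1-\sqrt{p_0}}.$$

**Definition 3.** *A star consists of distinct points $o,y_1,\dots,y_J,z_1,\dots,z_J$ on which $K(x,x)=1$ and*
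$$K(o,y_j)=p_0\tau,\qquad K(o,z_j)=\bar p,\qquad K(y_j,z_j)=\ell\in[\tau/2,1].$$
*For $i\ne j$, the values $K(y_i,y_j)=k_{yy}$, $K(y_i,z_j)=k_{yz}$ and $K(z_i,z_j)=k_{zz}$ are required to be independent of $i,j$, with $k_{yy},k_{yz}\in[0,p_0\tau]$ and $k_{zz}\in[0,\bar p]$. We call $\{y_j,z_j\}$ the $j$th arm and put $w_0=p_0\tau/\ell$.*

**Proposition 3.** *If $X$ contains a star, then*
$$m_K\ge\frac c{w_0\varepsilon^2}\log\frac1{p_0\delta}.$$
*If $\varepsilon\ge\sqrt{p_0}$, the same lower bound holds for the eigenfunction problem of Theorem 3.*

We first describe the measures. Give mass $p_0$ to each $y_j$ and mass $w_j\in[w_0/2,3w_0/2]$ to $z_j$, where $\sum w_j=Jw_0$. Put the remaining mass at $o$. Since $w_0\le2p_0$, the mass away from $o$ is at most $3Jp_0\le\sqrt{p_0}$. Hence $p(z_j)\ge\rho(o)\bar p\ge p_0$. Also $p(y_j)\ge\rho(y_j)=p_0$ and $p(o)\ge1/2$. So $\rho\in\mathcal P(p_0)$.

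Let $\ell'=\ell-k_{yz}\in[\ell/2,\ell]$, and
$$b_y=\rho(o)p_0\tau+Jp_0k_{yy}+Jw_0k_{yz}\in[p_0\tau/2,\,p_0\tau],$$
$$b_z=\rho(o)\bar p+Jp_0k_{yz}+Jw_0k_{zz}\in[p_0,\,2p_0].$$
These numbers do not depend on the choice of the $w_j$. The degrees on an arm with $w_j=w$ are
$$p_y(w)=b_y+p_0(1-k_{yy})+w\ell'\in[p_0,2p_0],\qquad p_z(w)=b_z+w(1-k_{zz})+p_0\ell'\le6p_0.$$
To such an arm we attach two forms on $\mathbb R^2$:
$$A_w(\xi,\zeta)=p_0b_y\xi^2+wb_z\zeta^2+p_0w\ell'(\xi-\zeta)^2,\qquad B_w(\xi,\zeta)=p_0p_y(w)\xi^2+wp_z(w)\zeta^2.$$

**Lemma 4.** *For $w\in[w_0/2,3w_0/2]$, the eigenvalues $\theta(w)<\theta_+(w)$ of $A_w$ relative to $B_w$ satisfy*
$$\tau/40\le\theta(w)\le3\tau,\qquad\theta_+(w)\ge1/6,\qquad w_0\,\theta'(w)\ge\tau/400.$$

*Proof.* The test vectors $(1,0)$ and $(0,1)$ give $\theta\le(b_y+w\ell')/p_0\le3\tau$ and $\theta_+\ge b_z/p_z\ge1/6$. An eigenvector for $\theta$ satisfies
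$$(b_z+p_0\ell'-\theta p_z)\zeta=p_0\ell'\xi,$$
and $b_z-\theta p_z\ge p_0/2$. So we may take $\xi=1$, and then $0\le\zeta\le2/3$. At this vector $B_w\le20p_0^2$ and $A_w\ge p_0^2\tau/2$, which gives $\theta\ge\tau/40$. Moreover
$$\partial_wA_w=b_z\zeta^2+p_0\ell'(1-\zeta)^2\ge\tfrac19p_0(\zeta^2+\ell'),\qquad\partial_wB_w\le9p_0(\zeta^2+\ell').$$
The eigenvalue is simple, so
$$\theta'=\frac{\partial_wA_w-\theta\,\partial_wB_w}{B_w}\ge\frac{(1/9-27\tau)\ell'}{20p_0}\ge\frac\ell{400p_0}=\frac\tau{400w_0}.\qquad\square$$

We use the second moment method for testing; see [15]. All we need is the Cauchy–Schwarz inequality for two probability measures and an event $E$:
$$\Pi(E)^2\le\Pi_0(E)\int\Big(\frac{d\Pi}{d\Pi_0}\Big)^2d\Pi_0.\tag{7.1}$$

*Proof of Proposition 3.* Let $s=C_1\varepsilon$, where $C_1$ is a large absolute constant. Since $\varepsilon$ is small, $s\le1/2$.

First, consider eigenvalues. Suppose that a set $I$ of arms has the same bridge mass $w$. Take an eigenvector $(\xi,\zeta)$ of $(A_w,B_w)$ and numbers $t_j$ with $\sum_{j\in I}t_j=0$. Let $f(y_j)=t_j\xi$ and $f(z_j)=t_j\zeta$ for $j\in I$, and let $f=0$ elsewhere. Then $\Delta f$ vanishes off these arms, while on them
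$$(p\Delta f)(y_j)=t_j\big(b_y\xi+w\ell'(\xi-\zeta)\big),\qquad(p\Delta f)(z_j)=t_j\big(b_z\zeta+p_0\ell'(\zeta-\xi)\big).$$
So $\theta(w)$ and $\theta_+(w)$ are eigenvalues of $\Delta$, each of multiplicity at least $|I|-1$.

Let $\rho_0$ have all $w_j=w_0$. Divide the arms into $n$ blocks of eight. For $1\le i\le n$, obtain $\rho_i$ from $\rho_0$ by giving four bridges of block $i$ the mass $w_0(1+s)$ and the other four the mass $w_0(1-s)$.

Of the $2J+1$ eigenvalues for $\rho_0$, all but at most two lie in $\{0,\theta(w_0),\theta_+(w_0)\}$. At least three eigenvalues for $\rho_i$ equal $\theta(w_0(1+s))$. Hence for some $k$,
$$\mu_k(\rho_i)=\theta(w_0(1+s))\le3\tau,\qquad\mu_k(\rho_0)\in\{0,\theta(w_0),\theta_+(w_0)\}.$$
By Lemma 4, either $\mu_k(\rho_0)\ge1/6$ or $\mu_k(\rho_i)-\mu_k(\rho_0)\ge s\tau/400>8\varepsilon\tau$. In both cases no sequence is $(\varepsilon,\tau)$-accurate for both measures.

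Given an estimator as in Definition 1, let $E$ be the event that its output is not accurate for $\rho_0$. Put $\Pi_0=\rho_0^m$ and $\Pi=\frac1n\sum_{i=1}^n\rho_i^m$. Then $\Pi_0(E)\le\delta$ and $\Pi(E)\ge1-\delta$. The integral $\int\frac{d\rho_i}{d\rho_0}\frac{d\rho_j}{d\rho_0}\,d\rho_0$ equals $1$ for $i\ne j$ and $1+8w_0s^2$ for $i=j$. So (7.1) gives
$$(1-\delta)^2\le\delta\Big(1+\frac1ne^{8mw_0s^2}\Big).$$
Thus $8mw_0s^2\ge\log(n/(4\delta))\ge c\log(1/(p_0\delta))$. This is the first claim.

Second, consider eigenfunctions. For $1\le i\le n$, obtain $\nu_i$ from $\rho_0$ by setting $w_{2i-1}=w_0(1-s)$ and $w_{2i}=w_0(1+s)$. Take $\rho=\nu_i$. On the functions on the star which vanish at $o$, define
$$A=\bigoplus_jA_{w_j},\qquad B=\bigoplus_jB_{w_j}=\|\cdot\|_\rho^2,\qquad A'=\mathcal E,\qquad B'(f)=\min_b\|f-b\|_\rho^2.$$
The eigenvalues of $(A',B')$ are $\mu_2,\dots,\mu_{2J+1}$, and its first eigenvector is $f_2-f_2(o)$.

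Let $k(x,x')$ be $k_{yy}$, $k_{yz}$ or $k_{zz}$ according to the types of $x,x'$, whether or not they lie on the same arm. Expanding both forms gives
$$A(f)-A'(f)=\sum_{x,x'\ne o}k(x,x')\rho(x)\rho(x')f(x)f(x').$$
Since $k(x,x')\le K(x,o)$, the absolute value is at most $\sqrt{p_0}\sum_xK(x,o)\rho(x)f(x)^2\le2\sqrt{p_0}\,A(f)$. Also
$$0\le B(f)-B'(f)=\frac{(\int fp\,d\rho)^2}{\int p\,d\rho}\le24p_0^{3/2}B(f).\tag{7.2}$$
So Lemma 3 applies with $\vartheta=2\sqrt{p_0}\le2\varepsilon$.

The lowest eigenvalue of $(A,B)$ is $\theta(w_0(1-s))$. Its gap is at least $s\tau/400$, and its unit eigenvector $g_i$ is supported on arm $2i-1$. For large $C_1$, Lemma 3 gives
$$\tau/50\le\mu_2\le4\tau,\qquad\mu_3-\mu_2\ge s\tau/400-36\varepsilon\tau\ge\varepsilon\tau.$$
So $\nu_i$ belongs to the class of Theorem 3. Lemma 3 and (7.2) also give, for a suitable sign,
$$\|f_2-g_i\|_\rho\le C/C_1+Cp_0^{3/4}\le1/100.$$

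The kernel is nonnegative on the star, so $S^*$ is a contraction. Hence $u_2$ is within $1/50$ of $S^*g_i=\sum_x\rho(x)g_i(x)K_x$. This sum has two terms, and their coefficients are at most one in absolute value because $p(x)\ge\rho(x)$. For different $i$, these sums therefore have inner products at most $4\bar p$ in absolute value. It follows that $|\langle u_2(\nu_i),u_2(\nu_j)\rangle_K|<1/2$ for $i\ne j$.

Finally, let $E_i$ be the event that a given estimator lies within $1/2$ of $\pm u_2(\nu_i)$. These events are disjoint. If $\nu_i^m(E_i)\ge1-\delta$ for all $i$, then $\nu_1^m(E_i)\le\delta/(n-1)$ for some $i\ge2$. Since $\int(d\nu_i/d\nu_1)^2d\nu_1\le1+5w_0s^2$, (7.1) gives
$$(1-\delta)^2\le\frac\delta{n-1}e^{5mw_0s^2}.$$
This is the second claim. □

*Proof of Theorems 1 and 3.* Only the lower bounds remain. Let $e_j$ be orthonormal vectors and define $a'<a$ by $\phi(a')=\bar p$. Take
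$$o=0,\qquad y_j=Re_j,\qquad z_j=a'e_j.$$
Points on different arms are farther from each other than either is from $o$. Also $\ell=\phi(R-a')\ge\phi(R)/\phi(a')\ge\tau/2$. So these points form a star. Using convexity of $h$ twice,
$$\log\frac1{w_0}=h(R)-h(R-a')\ge\frac{a'}a\log\Lambda\ge\frac{h(a')}{h(a)}\log\Lambda.$$
Here $h(a')/h(a)=1+\log(1-\sqrt{p_0})/\log N\ge1-\sqrt{p_0}$. Now apply Proposition 3. □

The same proposition gives the first lower bound in Theorem 4. On a set of $2J+1$ points define $K$ by Definition 3, with $\ell=1/2$ and $k_{yy}=k_{yz}=k_{zz}=0$. This matrix is nonnegative and strictly diagonally dominant, hence positive definite. It has $w_0=2p_0\tau$.

## 8 Kernels with Negative Values

It remains to prove the second half of Theorem 4. It shows that the rate $1/(p_0\sqrt m)$ of [11] cannot be improved for the full class of kernels considered there.

*Proof of Theorem 4, concluded.* First, we prove the upper bound, following the method of [11]. By [8], the mean of $m$ independent copies of a Hilbert space valued variable of norm at most $U$ is within $CU\sqrt{\log(2/\delta)/m}$ of its expectation, with confidence $1-\delta$. Apply this to $K_x$, and to $K_x\otimes K_x/p(x)$ in the Hilbert–Schmidt norm. With $\zeta=CN\sqrt{\log(1/\delta)/m}$ and confidence $1-\delta$,
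$$\max_i|\hat p_i/p_i-1|\le\zeta,\qquad\|T_1-T\|\le\zeta.$$
If $\zeta\le1/2$, then $T_1/(1+\zeta)\le\hat T\le T_1/(1-\zeta)$. Hence
$$|\hat\mu_k-\mu_k|\le2\zeta(\lambda_k+1)\le2\zeta(|\mu_k|+2).$$
It suffices to have $\zeta\le\varepsilon\tau/4$, which gives the stated sample size.

Second, we prove the lower bound. Take $K(x,y)=\frac12\langle x,y\rangle$ on the three points $(0,1)$ and $(1,\pm\frac12)$. Let $\beta=3p_0$. For $v\in[3p_0,6p_0]$ give these points the masses
$$\beta,\qquad\frac{1-\beta}2\pm(v-\beta).$$
The mean of this measure $\rho_v$ is $(1-\beta,v)$, so $\rho_v\in\mathcal P(p_0)$.

The operator $T$ has rank two and $Tp=p$. So, besides $0$ and $1$, the Laplacian has the eigenvalue
$$\mu(v)=2-\operatorname{tr}T=2-\frac\beta v-\frac54\cdot\frac{(1-\beta)^2-v(v-\beta)}{(1-\beta)^2-v^2/4}.$$
The last fraction is $1+O(p_0^2)$ and has derivative $O(p_0)$ in $v$. Hence
$$\mu(3p_0)<0,\qquad\mu(6p_0)>\frac15,\qquad\mu'(v)\ge\frac1{20p_0}.$$
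There are therefore $v_0,v_1$ with $\mu(v_0)=\tau$, $\mu(v_1)=\tau(1+6\varepsilon)$ and $|v_1-v_0|\le120p_0\tau\varepsilon$. For both measures this eigenvalue is $\mu_2$, and no sequence is $(\varepsilon,\tau)$-accurate for both.

The two measures differ only at atoms of mass at least $1/4$. So $\int(d\rho_{v_1}/d\rho_{v_0})^2d\rho_{v_0}\le1+8(v_1-v_0)^2$. As before, (7.1) gives
$$(1-\delta)^2\le\delta\exp\{Cm(p_0\tau\varepsilon)^2\},$$
which is the desired bound. □

**Remark 1.** The measure with $v=3p_0$ shows that the tame Laplacian of a kernel with negative values may have a negative eigenvalue. This is the reason for the absolute value in Definition 1. The two measures used in the lower bound have nonnegative Laplacians, so assuming $\Delta\ge0$ would not reduce the sample size.
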